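\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\cH}{\mathcal H}

\title{\sc On the convergence of Physics Informed Neural Networks:
a proof without compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Physics Informed Neural Networks solve a differential equation by minimising its
residual over a nonlinear set of functions. For linear parabolic problems with
implicit Euler training, Gazoulis, Gkanis and Makridakis proved that the minimisers
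converge in $L^2(0,T;H^1(\Omega))$, using $\Gamma$-convergence and the Aubin--Lions
theorem. We give a proof which consists of expanding a square, the triangle
inequality, and the density of smooth functions. It needs no additional regularity
and no relation between the time step and the network. It also gives more: the
minimisers are quasi-optimal, and converge strongly in the norms of maximal
regularity. The other convergence theorems of the same paper follow, again in
stronger norms, from the parallelogram law.
\end{abstract}

\section{Introduction}

\subsection{PDEs and Neural Networks}

In a Physics Informed Neural Network (PINN), \cite{RPK}, the integrals in the loss
have to be replaced by sums, and this step, called training, can decide whether the
method is stable. Gazoulis, Gkanis and Makridakis \cite{GGM} developed a variational
framework for this question. Its principal outcome, \cite[Theorem~17]{GGM}, is the
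convergence of minimisers under implicit time discrete training. The purpose of this
note is to give a short proof of that result, Theorem~\ref{thm:main} below. The proof
occupies Section~\ref{sec:td} and relies only on the setting described next.

\subsection{Model problems}

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain and
\[
Lv=-\sum_{i,j}(a_{ij}v_{x_i})_{x_j}+cv,\qquad
B(v,w)=\int_\Omega\Big(\sum_{i,j}a_{ij}v_{x_i}w_{x_j}+cvw\Big)\,dx ,
\]
where $(a_{ij})$ is symmetric, Lipschitz and uniformly positive definite, and
$0\le c\in L^\infty(\Omega)$. On $H^1_0(\Omega)$ we use the norm
$|v|_1=\|\nabla v\|_{L^2(\Omega)}$, which is equivalent to $B(v,v)^{1/2}$.
The elliptic problem is $Lu=f\in L^2(\Omega)$ with $u\in H^1_0(\Omega)$. The
parabolic problem is
\begin{equation}\label{pde}
u'+Lu=f\ \text{ in }\Omega_T=\Omega\times(0,T],\qquad
u=0\ \text{ on }\partial\Omega\times(0,T],\qquad u(0)=u^0,
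\end{equation}
with $f\in L^2(\Omega_T)$ and $u^0\in H^1_0(\Omega)$; here $\Omega$ is taken convex, as
in \cite{GGM}. We write $\|\cdot\|$ for the norm of $L^2(\Omega_T)$, and
\[
D=H^2(\Omega)\cap H^1_0(\Omega),\qquad X=H^1(0,T;L^2(\Omega))\cap L^2(0,T;D).
\]
For convex $\Omega$ we quote three classical facts. None of them concerns a
discretisation, and all are used in \cite{GGM} as well.
\begin{enumerate}
\item[{[F1]}] $L:D\to L^2(\Omega)$ is an isomorphism, \cite[Theorem 3.2.1.2]{Gr}.
\item[{[F2]}] $C^\infty([0,T];D)$ is dense in $X$, and $X$ embeds continuously in
$C([0,T];H^1_0(\Omega))$, \cite[Chapter 1, Theorems 2.1 and 3.1]{LM}.
\item[{[F3]}] The unique weak solution $u$ of \eqref{pde} belongs to $X$; see
\cite[Th\'eor\`eme 3.6]{Br} together with [F1].
\end{enumerate}

\subsection{Time discrete training}\label{sec:loss}

For each $\ell\in\mathbb N$ take a partition $0=t^0<\dots<t^N=T$, and put
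$I_n=(t^{n-1},t^n]$, $k_n=t^n-t^{n-1}$ and $k(\ell)=\max_nk_n$. We call
$v:[0,T]\to H^1_0(\Omega)$ \emph{admissible} if its nodal values $v^n=v(t^n)$ lie in
$D$ for $n\ge1$. The implicit Euler loss of such a function is
\begin{equation}\label{loss}
\G_\ell(v)=\sum_{n=1}^Nk_n\Big\|\frac{v^n-v^{n-1}}{k_n}+Lv^n-f^n\Big\|_{L^2(\Omega)}^2
+|v^0-u^0|_1^2 .
\end{equation}
Let $f_\ell$ be the function equal to $f^n$ on $I_n$. It is understood throughout that
\begin{equation}\label{data}
k(\ell)\to0,\qquad\|f_\ell-f\|\to0 .
\end{equation}
The second limit follows from the first if $f\in C([0,T];L^2(\Omega))$ and
$f^n=f(t^n)$. A general $f\in L^2(\Omega_T)$ has no point values, and one may take
for $f^n$ its mean over $I_n$. This convention on $f_\ell$ is implicit in \cite{GGM};
see Remark~\ref{rem:data}.

\subsection{Discrete spaces}

The loss \eqref{loss} is minimised over a nonempty set $W_\ell$ of admissible
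functions, for instance networks of a given architecture which vanish on
$\partial\Omega$. No linear structure is assumed. With
$Z=C^1([0,T];L^2(\Omega))\cap C([0,T];D)$, our only requirement is:
\begin{enumerate}
\item[{[A]}] For each $w\in C^\infty([0,T];D)$ there are $w_\ell\in W_\ell\cap Z$
such that $w_\ell\to w$ in $Z$.
\end{enumerate}
This follows from the hypotheses of \cite[Section 4.1]{GGM}. For such a $w$ they
provide $w_\ell\in W_\ell$ with $w_\ell\to w$ and $w_\ell'\to w'$ in $X$, that is,
with convergence in $H^2(0,T;L^2(\Omega))\cap H^1(0,T;D)$, and this space embeds in $Z$.

\section{Our results}

\subsubsection*{\it Stability of differences.}
In \cite{GGM} stability serves to bound the minimisers, so that a convergent
subsequence can be extracted. We apply it instead to the difference between a
minimiser and a competitor. The obstacle to such a direct argument is that the exact
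solution cannot be inserted in \eqref{loss}, since $Lu(t^n)$ need not belong to
$L^2(\Omega)$. It disappears if we regard the residual as a function $p'+Lq$ of
\emph{two} independent arguments. The choice $p=q=u$ gives the equation, while the
piecewise linear and piecewise constant interpolants $p=\widehat v$,
$q=\overline v$ give the loss. One bounded operator, independent of $\ell$, thus
describes both problems, and there is no truncation error to estimate.

\subsubsection*{\it Convergence.}
Theorem~\ref{thm:main} shows in this way that the minimisers $u_\ell$ are
quasi-optimal and that
\[
\widehat u_\ell\to u\ \text{ in }H^1(0,T;L^2(\Omega))\cap C([0,T];H^1_0(\Omega)),
\qquad\overline u_\ell\to u\ \text{ in }L^2(0,T;H^2(\Omega)).
\]
This contains the conclusion of \cite[Theorem 17]{GGM}, namely $\widehat u_\ell\to u$
in $L^2(0,T;H^1(\Omega))$. From the original proof we keep only the energy identity,
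which is derived again in Proposition~\ref{prop:stab}. We do not need weak limits and
their identification, the $\liminf$ inequality, the Aubin--Lions theorem, interpolation
error estimates, or a mollification parameter coupled to $\ell$. We do use the
linearity of the equation, whereas the framework of \cite{GGM} was designed with
nonlinear problems in mind.

For completeness, Sections~\ref{sec:ell} and~\ref{sec:exact} recover the convergence
statements without training, \cite[Theorems 6, 7, 9, 10 and 15]{GGM}, from a single
lemma. They are not used in Section~\ref{sec:td}.

\subsubsection*{\it Previous works.}
The $\liminf$--$\limsup$ method of \cite{GGM} was extended to Runge--Kutta training in
\cite{AMS} and to subdiffusion in \cite{JRZ}, and it underlies the recent notes
\cite[Section 5]{Ma}. The recovery sequences of \cite{JRZ} are already built from
density alone, without rates, but convergence is still obtained there through
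compactness and lower semicontinuity. The closest direct estimate known to us is that
of Mu\~noz-Matute and Rojas \cite[Section 3.2]{MR}. For uniform steps they bound the
nodal error of any trial sequence by its backward Euler residual, in a weaker norm
than ours. The error is measured against $u$ when $u''\in L^2(\Omega_T)$, and against
the backward Euler solution otherwise.

The individual ingredients of our proof are not new. C\'ea-type estimates for residual
minimisation over nonlinear sets appear in \cite{MZ,ZMM}, for exact integrals or with
the quadrature error as an additional term. Measuring the error of the implicit Euler
method through both interpolants is familiar from a posteriori analysis, \cite{NSV};
for a priori estimates under minimal regularity on linear spaces see \cite{DEGGH}.
Passing from smooth to general solutions by stability and density goes back to Lax and
Richtmyer \cite{LR}. Lemma~\ref{lem:convex} is the textbook argument for the projection
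theorem in Hilbert space. Our contribution is to combine these ideas so that they
replace the compactness method in \cite{GGM}.

\section{Elliptic problems}\label{sec:ell}

\begin{lemma}\label{lem:convex}
Let $\cH$ and $Y$ be Hilbert spaces, $b\in Y$, and let $A:\cH\to Y$ be linear, bounded
and bounded below. Let $\J:\cH\to[0,\infty)$ be convex and continuous, $\lambda\ge0$, and
\[
\E(v)=\|Av-b\|_Y^2+\lambda\J(v).
\]
Let $V_\ell\subset\cH$ satisfy $\operatorname{dist}_{\cH}(w,V_\ell)\to0$ for all $w$ in
a dense set, and let $u_\ell$ minimise $\E$ on $V_\ell$. Then $\E$ has a unique
minimiser on $\cH$, and $u_\ell$ converges to it strongly in $\cH$.
\end{lemma}

\begin{proof}
Put $m=\inf_{\cH}\E$. Since $\E$ is continuous, $\limsup\E(u_\ell)\le\E(w)$ for every
$w$ in the dense set, and hence $\E(u_\ell)\to m$. By the parallelogram law and the
convexity of $\J$,
\[
\tfrac12\|A(v-w)\|_Y^2\le\E(v)+\E(w)-2\E\big(\tfrac{v+w}2\big)\le\E(v)+\E(w)-2m .
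\]
So $(u_\ell)$ is a Cauchy sequence, and its limit has energy $m$. The same inequality
gives uniqueness.
\end{proof}

Let $\cH_L=\{v\in H^1(\Omega):Lv\in L^2(\Omega)\}$, with squared norm
$\|v\|_{H^1(\Omega)}^2+\|Lv\|_{L^2(\Omega)}^2$.

\begin{theorem}[Convergence, with or without regularisation]\label{thm:ell}
Consider either of the settings
\begin{enumerate}
\item[(i)] $\Omega$ convex, $\cH=D$, and $\E(v)=\|Lv-f\|^2_{L^2(\Omega)}+\lambda\J(v)$;
\item[(ii)] $\Omega$ Lipschitz, $\cH=\cH_L$, and
$\E(v)=\|Lv-f\|^2_{L^2(\Omega)}+\|v\|^2_{H^{1/2}(\partial\Omega)}+\lambda\J(v)$,
\end{enumerate}
with $\lambda$ and $\J$ as in Lemma~\ref{lem:convex}. Assume that each
$w\in\cH\cap H^2(\Omega)$ is the limit in $H^2(\Omega)$ of a sequence
$w_\ell\in V_\ell\subset\cH$. Then minimisers of $\E$ on $V_\ell$ converge strongly in
$\cH$ to the minimiser of $\E$ on $\cH$. For $\lambda=0$ the limit is the solution of
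the elliptic problem.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:convex}. In case (i) take $A=L$, $b=f$ and use [F1]. In case
(ii) take $Av=(Lv,v|_{\partial\Omega})$ and $b=(f,0)$. By the trace theorem $A$ is
bounded, and $v=y+z$ with $y\in H^1_0(\Omega)$ and
$\|z\|_{H^1(\Omega)}\le C\|v\|_{H^{1/2}(\partial\Omega)}$. The identity
$B(y,y)=\int_\Omega y\,Lv\,dx-B(z,y)$ then shows that $A$ is bounded below. Finally,
$H^2(\Omega)$ is dense in $\cH_L$, \cite[Lemma 1.5.3.9]{Gr}.\footnote{This fact is also
quoted in \cite{GGM}. For our coefficients it follows from the classical Runge
argument. Extend $L$, within the same class, to a ball $O\supset\overline\Omega$, and
extend $v\in\cH_L$ to $\tilde v\in H^1_0(O)$. Then
$g=L\tilde v-\mathbf 1_\Omega Lv\in H^{-1}(O)$ annihilates $H^1_0(\Omega)$, which, as
$\Omega$ is Lipschitz, consists of all elements of $H^1_0(O)$ vanishing a.e.\ outside
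$\Omega$. By the Hahn--Banach theorem, $g$ is the limit in $H^{-1}(O)$ of functions
$g_j\in L^2(O)$ vanishing in $\Omega$. The solutions $v_j\in H^2(O)\cap H^1_0(O)$ of
$Lv_j=\mathbf 1_\Omega Lv+g_j$ tend to $\tilde v$ in $H^1(O)$, and $Lv_j=Lv$ in $\Omega$.}
For $\lambda=0$ the solution of the elliptic problem has zero energy, so it is the
minimiser.
\end{proof}

\section{Parabolic problems}

From now on $\Omega$ is convex, $u$ solves \eqref{pde}, and
$Y=L^2(\Omega_T)\times H^1_0(\Omega)$ with $\|(g,\phi)\|_Y^2=\|g\|^2+|\phi|_1^2$.

\subsection{Exact time integrals}\label{sec:exact}

The map $v\mapsto(v'+Lv,v(0))$ is a bounded bijection from $X$ to $Y$, by [F2] and
[F3], and is therefore bounded below. If the sets $W_\ell\subset X$ satisfy [A],
Lemma~\ref{lem:convex} shows that minimisers of $\|v'+Lv-f\|^2+|v(0)-u^0|_1^2$ on
$W_\ell$ converge to $u$ in $X$.

\subsection{Time discrete training}\label{sec:td}

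For $p\in H^1(0,T;L^2(\Omega))\cap C([0,T];H^1_0(\Omega))$ and $q\in L^2(0,T;D)$ set
\[
\tn{(p,q)}=\|p'\|+\max_{0\le t\le T}|p(t)|_1+\|Lq\|,\qquad
\A(p,q)=\big(p'+Lq,\;p(0)\big),
\]
so that $\|\A(p,q)\|_Y\le\tn{(p,q)}$. For admissible $v$, let $\widehat v$ be the
continuous piecewise linear interpolant of the values $v^n$, let $\overline v=v^n$ on
$I_n$, and put $\I_\ell v=(\widehat v,\overline v)$. For $w\in X$ put $\I w=(w,w)$.
The equation and the loss now read
\begin{equation}\label{both}
\A\I u=(f,u^0),\qquad\G_\ell(v)^{1/2}=\|\A\I_\ell v-(f_\ell,u^0)\|_Y .
\end{equation}

\subsubsection{\it Stability}

The following computation is the one behind \cite[Proposition 16]{GGM}.

\begin{proposition}\label{prop:stab}
There is a constant $M$, depending only on $\Omega$ and $L$, such that
$\tn{\I_\ell v}\le M\|\A\I_\ell v\|_Y$ for every admissible $v$.
\end{proposition}

\begin{proof}
When we expand $|\widehat v'+L\overline v|^2$ and integrate over $\Omega\times I_n$,
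the cross term is
\[
2B(v^n-v^{n-1},v^n)\ge B(v^n,v^n)-B(v^{n-1},v^{n-1}),
\]
the difference between the two sides being $B(v^n-v^{n-1},v^n-v^{n-1})$. Summing over
$n\le j$ we get, for $0\le j\le N$,
\[
\int_0^{t^j}\!\!\int_\Omega\big(|\widehat v'|^2+|L\overline v|^2\big)\,dx\,dt
+B(v^j,v^j)\le\|\widehat v'+L\overline v\|^2+B(v^0,v^0).
\]
The claim follows, since $\max_t|\widehat v(t)|_1=\max_j|v^j|_1$ and $B(\phi,\phi)$ is
comparable to $|\phi|_1^2$.
\end{proof}

\subsubsection{\it Convergence of the minimisers}

We measure the error of $v\in W_\ell$ by
\[
e_\ell(v)=\tn{\I_\ell v-\I u}
=\|\widehat v'-u'\|+\max_{0\le t\le T}|\widehat v(t)-u(t)|_1+\|L(\overline v-u)\| .
\]
As the infimum of $\G_\ell$ need not be attained, we allow a tolerance
$\varepsilon_\ell\ge0$; exact minimisers correspond to $\varepsilon_\ell=0$.

\begin{theorem}[Convergence]\label{thm:main}
Let $u_\ell\in W_\ell$ satisfy
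$\G_\ell(u_\ell)\le\inf_{W_\ell}\G_\ell+\varepsilon_\ell^2$. Then
\begin{equation}\label{cea}
e_\ell(u_\ell)\le(1+2M)\inf_{v\in W_\ell}e_\ell(v)+2M\|f-f_\ell\|+M\varepsilon_\ell .
\end{equation}
If \eqref{data} and {\rm[A]} hold and $\varepsilon_\ell\to0$, then
$e_\ell(u_\ell)\to0$. Consequently
\[
\widehat u_\ell\to u\ \text{ in }H^1(0,T;L^2(\Omega))\cap C([0,T];H^1_0(\Omega)),
\qquad\overline u_\ell\to u\ \text{ in }L^2(0,T;H^2(\Omega)),
\]
and in particular $\widehat u_\ell\to u$ in $L^2(0,T;H^1(\Omega))$.
\end{theorem}

\begin{proof}
Let $v\in W_\ell$. The difference $u_\ell-v$ is admissible, so
Proposition~\ref{prop:stab} and \eqref{both} give
\[
\tn{\I_\ell(u_\ell-v)}\le M\big(\G_\ell(u_\ell)^{1/2}+\G_\ell(v)^{1/2}\big)
\le2M\,\G_\ell(v)^{1/2}+M\varepsilon_\ell .
\]
Again by \eqref{both}, $\G_\ell(v)^{1/2}\le e_\ell(v)+\|f-f_\ell\|$. Since
$e_\ell(u_\ell)\le e_\ell(v)+\tn{\I_\ell(u_\ell-v)}$, we obtain \eqref{cea}.

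It remains to show that the infimum in \eqref{cea} tends to zero. Fix
$w\in C^\infty([0,T];D)$ and take $w_\ell$ from [A]. Uniform convergence, and the
uniform continuity of $w$ and $w'$, imply
\[
\omega_\ell:=\sup_{|s-t|\le k(\ell)}\Big(\|w_\ell(s)-w(t)\|_{H^2(\Omega)}
+\|w_\ell'(s)-w'(t)\|_{L^2(\Omega)}\Big)\to0 .
\]
On $I_n$, both $\widehat w_\ell$ and $\overline w_\ell$ are convex combinations of
$w_\ell(t^{n-1})$ and $w_\ell(t^n)$, while $(\widehat w_\ell)'$ is the mean of
$w_\ell'$ over $I_n$. Hence $\tn{\I_\ell w_\ell-\I w}\le C\omega_\ell$, and
\[
\limsup_{\ell\to\infty}\ \inf_{v\in W_\ell}e_\ell(v)
\le\limsup_{\ell\to\infty}e_\ell(w_\ell)\le\tn{\I(w-u)}\le C\|w-u\|_X ,
\]
with $C$ depending only on $\Omega$, $L$ and $T$. The left-hand side does not depend on
$w$, and the right-hand side can be made arbitrarily small by [F2] and [F3]. Thus
$e_\ell(u_\ell)\to0$, and the stated limits follow from Poincar\'e's inequality and [F1].
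\end{proof}

\begin{remark}[Approximability]
The proof uses [A] only for a sequence of functions $w\in Z$ tending to $u$ in $X$, in
line with \cite[Remark 3]{GGM}. Indeed, by \eqref{cea}, when \eqref{data} holds the
minimisers converge in the above norms if and only if some sequence $v_\ell\in W_\ell$
does.
\end{remark}

\begin{remark}[Sampling of the forcing term]\label{rem:data}
The limit $\|f_\ell-f\|\to0$ is used without comment in \cite[Section 4.2.3]{GGM} and is
assumed explicitly in \cite{JRZ}. It cannot simply be omitted. Let $u^0=0$, and let
$f(t)$ equal a fixed $\phi\ne0$ at the countably many nodes of all the partitions, and
zero elsewhere. Then $u=0$. With $f^n=f(t^n)$, however, \eqref{loss} is the loss for
the constant forcing $\phi$, and by Theorem~\ref{thm:main} its minimisers have a nonzero
limit.
\end{remark}

\end{document}
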